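# A faithful and additive magic monotone via Bell sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilizer entropy $M_1$, defined through the Shannon entropy of the Pauli distribution, controls the cost of known protocols for Pauli sampling and cross-platform verification. It is not a magic monotone. In this work, we show that it agrees with one up to a factor of two in either direction. This monotone is defined on all multi-qubit states, pure or mixed. It is faithful, convex, strongly monotone, additive, strongly superadditive and asymptotically continuous. We also show that adaptive stabilizer protocols can at most double $M_1$ on average, and that $M_1$ is within constant factors of the smallest entropy of a measurement in a stabilizer basis. As applications, we bound catalytic conversion rates and remove the entanglement assumption from efficient Pauli sampling at constant error.

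## I. Introduction

The Pauli distribution of a pure state links magic to the cost of verification. Its Rényi entropies, the stabilizer entropies $M_\alpha$ [1], govern direct fidelity estimation [2] and can be estimated for matrix product states [3, 4]. Hinsche *et al.* [5] showed that two laboratories can estimate the overlap of their states by sampling from these distributions. Their symmetric protocol is efficient at constant error when $M_1=O(\log n)$ and a sampler is available. They supply samplers for states that are also weakly entangled or real.

It has remained unclear whether this condition really bounds magic. Haug and Piroli [4] found stabilizer protocols that increase $M_\alpha$ for every $\alpha<2$. The integer orders $\alpha\ge2$ are monotones [6], but they can stay bounded while $M_1$ is extensive. The same is true of the stabilizer extent and the relative entropy of magic. We therefore ask:

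> *Is the entropy of Pauli sampling equivalent, up to constant factors, to a true magic monotone?*

We show that it is. The monotone that we construct is moreover additive and faithful on mixed states, as squashed entanglement is in entanglement theory [7, 8]. To our knowledge, no magic monotone for qubits was known to have both properties. The need for additive strong monotones was stressed in Ref. [9].

### A. Pauli sampling and Bell sampling

We label Hermitian Pauli strings $P_x$ by $x\in\mathbb F_2^{2n}$ and write $\alpha_\rho(x)=\operatorname{tr}(\rho P_x)$. A *Bell measurement* on two $n$-qubit registers $A,B$ is the measurement in the basis $|P_x\rangle=(P_x\otimes I)|\Phi^+\rangle$, where $|\Phi^+\rangle=2^{-n/2}\sum_s|s,s\rangle$. We call its outcome $X$.

On the input $\psi\otimes\psi^*$, the outcome follows the Pauli distribution $p_\psi(x)=2^{-n}\alpha_\psi(x)^2$. On $\psi\otimes\psi$, it is an ordinary Bell sample. We set
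$$
M_1(\psi)=H(X)_{\psi\otimes\psi^*}-n,\qquad M_{\rm Bell}(\psi)=H(X)_{\psi\otimes\psi}-n .
$$
The two quantities coincide for real states.

### B. Magic monotones

Let STAB be the set of mixtures of stabilizer states. A *stabilizer protocol* is a finite sequence of Clifford unitaries, preparations of $|0\rangle$, computational basis measurements and discards of qubits. Each step may depend on earlier outcomes and on classical randomness. The protocol outputs an ensemble $\{p_i,\rho_i\}$, where $i$ is any function of the classical record.

**Definition 1 (Strong monotone).** A function $M$ is a strong monotone if $\sum_ip_iM(\rho_i)\le M(\rho)$ for every stabilizer protocol and every input $\rho$.

## II. Main results

### A. An additive monotone

We replace $\psi^*$ in the definition of $M_1$ by an arbitrary partner state, and we give both registers side information.

**Definition 2 (Squashed stabilizer entropy).** For states $\rho_{AE}$ and $\sigma_{BF}$ with finite-dimensional $E,F$, let
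$$
D(\rho_{AE},\sigma_{BF})=2H(X|EF)-H(A|E)-H(B|F)-2n ,
$$
evaluated on $\rho_{AE}\otimes\sigma_{BF}$. Define
$$
M_{\rm sq}(\rho)=\inf\sum_kp_k\,D(\rho^k_{AE},\sigma^k_{BF}).
$$
The infimum runs over all finite ensembles of such pairs with $\sum_kp_k\rho^k_A=\rho$.

**Theorem 1 (Additive monotone – informal version of Theorem 4).** *The function $M_{\rm sq}$ is a convex, asymptotically continuous strong monotone that vanishes exactly on* STAB. *For all states,*
$$
M_{\rm sq}(\rho_1\otimes\rho_2)=M_{\rm sq}(\rho_1)+M_{\rm sq}(\rho_2),\qquad M_{\rm sq}(\rho_{12})\ge M_{\rm sq}(\rho_1)+M_{\rm sq}(\rho_2).
$$
*The state $|T\rangle=T|+\rangle$ has $M_{\rm sq}=1$.*

These properties give a bound on conversion rates that needs no regularization.

**Corollary 1 (Conversion rates – informal version of Corollary 3).** *Stabilizer protocols cannot convert copies of $\rho$ into copies of $\sigma\notin{\rm STAB}$ at a rate above $M_{\rm sq}(\rho)/M_{\rm sq}(\sigma)$. This holds even with arbitrary correlated catalysts, and even if only the error per output copy vanishes.*

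### B. The entropy of Pauli sampling

*Monotonicity.* Our second result answers the question of the introduction.

**Theorem 2 (Equivalence – informal version of Theorem 5).** *Every pure state satisfies*
$$
\tfrac12M_1\le M_{\rm sq}\le2M_1,\qquad M_{\rm Bell}\le M_{\rm sq}\le2M_{\rm Bell}.
$$
*If a stabilizer protocol maps $\psi$ to pure states $\{p_i,\psi_i\}$, then $\sum_ip_iM_1(\psi_i)\le2M_1(\psi)$.*

The violations found in Ref. [4] therefore cannot accumulate, however long the protocol runs.

*Structure.* Let $H_*(\psi)$ be the smallest Shannon entropy of the distribution $|\langle s|C|\psi\rangle|^2$ over Clifford unitaries $C$. This quantity was introduced in Ref. [10] and shown to be a strong monotone in Ref. [9].

**Theorem 3 (Structure – informal version of Theorem 7).** *Every pure state satisfies $\frac12M_1\le H_*\le11M_1$.*

Clifford images of states with polynomially many nonzero amplitudes are known examples of highly entangled states with $M_1=O(\log n)$ [11]. By Theorem 3 and Markov's inequality, every state with $M_1=O(\log n)$ has this form, up to any fixed error. Recent learning algorithms [12–14] then give the following.

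**Corollary 2 (Pauli sampling – informal version of Corollary 4).** *For pure states with $M_1=O(\log n)$, Pauli sampling and distributed inner product estimation take polynomial time at any constant error. Neither low entanglement nor real amplitudes are needed.*

## III. Examples

For $|T\rangle$, we have $M_1=M_{\rm Bell}=1/2$ and $M_{\rm sq}=1$. Both upper bounds on $M_{\rm sq}$ in Theorem 2 are thus attained.

The $W$ state is real and puts Pauli weight $1-1/n$ on strings with $|\alpha|=2/n$ [11]. It also has $H_*\le\log n$. Theorem 5 gives $M_1\le M_{\rm sq}\le2H_*$ for real states, so all three quantities equal $2\log n-O(1)$. The bounds $M_{\rm Bell}\le M_{\rm sq}$ and $M_1\le2H_*$ are therefore asymptotically tight.

The state proportional to $|0^n\rangle+|+^n\rangle$ has $M_1=n/2+O(1)$, as follows from its Pauli distribution, computed in Ref. [5]. Its stabilizer extent is at most $2$. Neither the logarithm of the extent nor any smaller measure could take the place of $M_{\rm sq}$ in Theorem 2.

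Finally, consider $|\sqrt T\rangle\propto|0\rangle+e^{i\pi/8}|1\rangle$. Measuring in the basis $|\pm\rangle$ gives $H_*\le h(\sin^2\frac\pi{16})$, where $h$ is the binary entropy. Since $M_{\rm sq}\le2H_*$, the asymptotic yield of $|T\rangle$ states per copy is below $0.467$. The stabilizer extent gives the bound $0.755$ [15].

## IV. Comparison to other approaches

Each standard measure lacks one of the properties in Theorem 1. Mana is additive, but it requires odd local dimension and is not faithful [16]. Stabilizer nullity is additive on pure states, but discontinuous [15]. The extent is not multiplicative [17], and additivity of relative entropy measures is known only for special classes of states [18]. Piani's method [19] produces faithful superadditive measures, but does not give additivity.

Closest to Theorem 3 are the polynomial inverse theorems from stabilizer testing [20]. Ref. [9] used such a theorem to show that $M_2$ is equivalent to the Rényi-2 version of $H_*$. Those statements concern the largest amplitude of a state, whereas Theorem 3 controls the bulk of its weight.

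Several of our ideas have sources elsewhere. The form of $D$ is that of the entropic Ruzsa distance [21], and the use of side information follows squashed entanglement [7]. Bu, Gu and Jaffe [22] defined a different Ruzsa-type quantity for magic, based on quantum convolution. The entropy $H(X)$ is a discrete Wehrl entropy, whose minimizers Nicola related to stabilizer states [23]. The positivity in Lemma 3 is a finite analogue of an inequality of De Palma [24]. Lemma 7 regroups four registers as in the analysis of Bell difference sampling [25].

## V. Discussion and future work

The entropy of Pauli sampling is, within constant factors, an additive measure of magic. Three questions remain open. First, the best constant in the last statement of Theorem 2 lies in $(1,2]$, and we have not determined it. Second, we know no bound on the dimensions of $E$ and $F$ in Definition 2, and hence no algorithm that evaluates $M_{\rm sq}$. Third, the constant $11$ in Theorem 3 is inherited from additive combinatorics and is probably far from optimal.

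## Appendix A: Preliminaries

Logarithms are to base two. We write $H$ for the von Neumann entropy and $I$ for the mutual information, and we use strong subadditivity and data processing freely.

### 1. Bell measurements

Let $\mathsf X,\mathsf Z$ be the Pauli matrices. For $x=(v,w)$, we have $P_x\propto\mathsf X^v\mathsf Z^w$. The symplectic form is defined by $P_xP_u=(-1)^{[x,u]}P_uP_x$. Then
$$
(P_u\otimes P_u^T)|P_x\rangle=(-1)^{[x,u]}|P_x\rangle,\qquad P_u^T=\pm P_u. \tag{1}
$$
We use the following standard facts.

* **(F1)** On $\rho\otimes\sigma$, we have $\mathbb E(-1)^{[X,u]}=\pm\alpha_\rho(u)\alpha_\sigma(u)$. The Fourier coefficients of $p_\psi$ are $\alpha_\psi(u)^2$.
* **(F2)** Applying $P_y$ to $A$ shifts $X$ by $y$. For a Clifford unitary $C$, applying $C\otimes C^*$ transforms $X$ by the symplectic map of $C$.
* **(F3)** The component $v$ of $X$ lists the outcomes of $\mathsf Z\otimes\mathsf Z$ on the $n$ qubit pairs. The component $w$ lists those of $\mathsf X\otimes\mathsf X$.
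* **(F4)** On $\psi\otimes|0^n\rangle$, the outcome $(v,w)$ has probability $2^{-n}|\langle v|\psi\rangle|^2$.

### 2. Entropy inequalities

**Lemma 1 (Uncertainty relation [26]).** *Let $Y,Y'$ be the outcomes of measuring a system $K$ in two mutually unbiased bases. Every state on $KUV$ satisfies $H(Y|U)+H(Y'|V)\ge\log\dim K$.*

**Lemma 2 (Continuity [27]).** *If two states on $KU$ are within trace distance $\delta\le1$, their values of $H(K|U)$ differ by at most $2\delta\log\dim K+g(\delta)$. Here $g(\delta)=(1+\delta)h(\delta/(1+\delta))$.*

## Appendix B: Properties of the pair functional

In this appendix, $R$ purifies $\rho_{AE}$ and $Q$ purifies $\sigma_{BF}$. We define
$$
G(E,F)=H(X|EF)-H(A|E)-n ,
$$
and define $G(R,Q)$ in the same way.

### 1. Duality and the chain rule

**Lemma 3 (Duality and positivity).** *We have*
$$
D=H(X|EF)+H(X|RQ)-2n=G(E,F)+G(R,Q), \tag{2}
$$
*and both $G(E,F)$ and $G(R,Q)$ are nonnegative.*

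*Proof.* Given $X$, the state of $EFRQ$ is pure, so $H(XEF)=H(XRQ)$. Also $H(RQ)=H(ABEF)$. Hence
$$
H(X|RQ)=H(X|EF)-H(A|E)-H(B|F).
$$
This gives the first equality. The second follows from $H(A|E)+H(A|R)=0$.

For positivity, apply $P_y$ to $A$ with $y$ uniformly random. The Bell outcome becomes $Z=X+y$. In the resulting states,
$$
I(y:ABEF)=n-H(A|E),\qquad I(y:ZEF)=2n-H(X|EF).
$$
By data processing,
$$
G(E,F)=I(y:ABEF)-I(y:ZEF)\ge0. \tag{3}
$$
The same argument applies to $R,Q$. ∎

**Lemma 4 (Chain rule).** *Split $A=A_1A_2$ and $B=B_1B_2$ in the same way. Writing side information after a bar,*
$$
D(A|E;B|F)\ge D(A_1|E;B_1|F)+D(A_2|A_1E;B_2|B_1F).
$$

*Proof.* Write $X=(X_1,X_2)$. Since $X_1$ is obtained by measuring $A_1B_1$,
$$
H(X|EF)=H(X_1|EF)+H(X_2|X_1EF)\ge H(X_1|EF)+H(X_2|A_1B_1EF).
$$
The terms $H(A|E)$, $H(B|F)$ and $n$ split exactly. Both pairs on the right of the claim are again product states, as Definition 2 requires. ∎

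### 2. Measurements

**Lemma 5 (Measuring both registers).** *Measure the first qubits of $A$ and $B$ in the computational basis, with outcomes $i$ and $j$. Let $\rho^i,\sigma^j$ be the conditional states of the remaining systems. Then*
$$
\mathbb E_{i,j}\,D(\rho^i,\sigma^j)\le D(\rho_{AE},\sigma_{BF}).
$$

*Proof.* Write $X=(e,z,X_2)$, where $e$ and $z$ are the outcomes of $\mathsf Z\otimes\mathsf Z$ and $\mathsf X\otimes\mathsf X$ on the first pair. Measuring $i,j$ instead gives $e=i+j$. The joint state of $e$, $X_2$ and $EFRQ$ is the same in both experiments.

Given $e$, the first pair is confined to a two-dimensional space. On this space, $z$ and $i$ label mutually unbiased bases. Applying Lemma 1 for each value of $(e,X_2)$ gives
$$
H(z|eX_2EF)+H(i|eX_2RQ)\ge1,
$$
and the same inequality with $EF$ and $RQ$ exchanged. Inserting both into Eq. (2), we find
$$
D\ge\sum_{U\in\{EF,RQ\}}\big[H(e|U)+H(X_2|eU)-H(i|eX_2U)\big]-2(n-1).
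$$
Because $iER$ is independent of $jFQ$, both choices of $U$ satisfy
$$
H(e|U)\ge H(e|jU)=H(i|jU)=H(i|U)\ge H(i|eX_2U).
$$
Moreover, $H(X_2|eU)\ge H(X_2|ijU)$. Therefore
$$
D\ge H(X_2|ijEF)+H(X_2|ijRQ)-2(n-1).
$$
The systems $R$ and $Q$ purify $\rho^i$ and $\sigma^j$. By Eq. (2), the right side equals $\mathbb E_{i,j}D(\rho^i,\sigma^j)$. ∎

### 3. Anticommuting observables

The next lemma is the source of faithfulness. Its proof reduces to combining two bits with quantum side information, a problem studied in Ref. [28]. We bound the derivative of the logarithm as in Ref. [29].

**Lemma 6 (Anticommuting pairs).** *If $P_u$ and $P_{u'}$ anticommute, then*
$$
D(\rho_{AE},\sigma_{BF})\ge\tfrac25\min\{\alpha_{\rho_A}(u)^2,\alpha_{\rho_A}(u')^2\}.
$$

*Proof.* Let $a$ and $b$ be the bits obtained by measuring $P_u$ on $A$ and $P_u^T$ on $B$. By Eq. (1), the bits $a+b$ and $[X,u]$ have the same joint state with $EF$.

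*Step 1: Reduction to one bit.* In Eq. (3), put $c=[y,u]$. Expand both terms as $I(c:\cdot)+I(y:\cdot\,|c)$ and apply data processing to the conditional parts. This gives
$$
G(E,F)\ge I(c:ABEF)-I(c:ZEF).
$$
Measuring $P_u$ after applying $P_y$ yields $a+c$, so the first term is at least $1-H(a|E)$. Given $c$, the shift $y$ is uniform on a coset of the hyperplane $[\cdot,u]=0$. The second term therefore equals $1-H(a+b|EF)$. Hence
$$
\begin{aligned}
G(E,F)&\ge H(a+b|EF)-H(a|E)=I(b:a+b|EF)\\
&\ge I(b:a+b|F)=H(a+b|F)-H(a).
\end{aligned}
$$
The second inequality uses $I(b:E|F)=0$.

*Step 2: The one-bit bound.* Put $\beta=\alpha_{\rho_A}(u)$ and $\Gamma=\operatorname{tr}_B(P_u^T\sigma_{BF})$. Then $-\sigma_F\le\Gamma\le\sigma_F$, and we may restrict $F$ to the support of $\sigma_F$. The joint state of $a+b$ and $F$ has blocks $\omega_\pm/2$, where $\omega_\pm=\sigma_F\pm\beta\Gamma$.

Regard $f=(\ln2)[H(a+b|F)-H(a)]$ as a function of $\beta$. It is even, and $f(0)=0$. For $|\beta|<1$,
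$$
f''(\beta)=\frac1{1-\beta^2}-\frac12\operatorname{tr}\big[\Gamma\big(J_+(\Gamma)+J_-(\Gamma)\big)\big],
$$
where $J_\pm(\cdot)=\int_0^\infty(\omega_\pm+t)^{-1}(\cdot)(\omega_\pm+t)^{-1}dt$. The maps $J_\pm$ are positive and send $\omega_\pm$ to $I$. Furthermore,
$$
-\frac{\omega_\pm}{1\mp\beta}\le\Gamma\le\frac{\omega_\pm}{1\pm\beta}.
$$
It follows that $\|J_+(\Gamma)+J_-(\Gamma)\|_\infty\le2/(1-\beta^2)$. Since $\|\Gamma\|_1\le1$, we get $f''\ge1-\|\Gamma\|_1$. Integrating twice, and using continuity at $|\beta|=1$,
$$
G(E,F)\ge\frac{(1-\|\Gamma\|_1)\,\alpha_{\rho_A}(u)^2}{2\ln2}.
$$

*Step 3: Combining the two sides.* The same bound holds for $G(R,Q)$, with $u'$ in place of $u$ and with $\Gamma'=\operatorname{tr}_B(P_{u'}^T\sigma_{BQ})$. There are Hermitian unitaries $O_F,O_Q$ such that
$$
\|\Gamma\|_1=\langle P_u^T\otimes O_F\rangle,\qquad\|\Gamma'\|_1=\langle P_{u'}^T\otimes O_Q\rangle .
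$$
These two observables anticommute, so their sum has norm $\sqrt2$. Thus $\|\Gamma\|_1+\|\Gamma'\|_1\le\sqrt2$. The claim follows from Eq. (2) and $(2-\sqrt2)/(2\ln2)>2/5$. ∎

### 4. Sums of Bell outcomes

When $A$ is in a pure state $\psi$, the systems $E$ and $R$ decouple and we omit them. For pure $\psi$ and $\phi$, we simply have $D(\psi,\phi)=2H(X)-2n$.

**Lemma 7 (Two-copy inequality).** *Let $\psi$ be pure.*

1. *For every $\sigma_{BF}$, we have $M_{\rm Bell}(\psi)\le D(\psi,\sigma_{BF})$.*
2. *If $\phi$ is pure and $X,X'$ are independent Bell outcomes on $\psi\otimes\phi$, then*
$$
M_1(\psi)\le H(X+X')-n\le D(\psi,\phi).
$$

*Proof.* Take two copies of the pure state $\psi_A\otimes\sigma_{BFQ}$, and mark the second copy with primes. Put $S=X+X'$, $U=FF'$ and $V=QQ'$. By Eq. (1), $P_u^{\otimes4}$ has eigenvalue $(-1)^{[S,u]}$. So $S$ is the same observable for every way of pairing the four registers $A,B,A',B'$.

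The eigenspace $S=s$ has dimension $4^n$ and has the two orthonormal bases
$$
\{|P_x\rangle_{AB}|P_{x+s}\rangle_{A'B'}\}_x,\qquad\{|P_y\rangle_{A'B}|P_{y+s}\rangle_{AB'}\}_y .
$$
Each overlap between them has modulus $4^{-n}|\operatorname{tr}(P_xP_yP_{x+s}P_{y+s})|=2^{-n}$, so the bases are mutually unbiased. Swapping $A$ and $A'$ exchanges them and fixes the state. Lemma 1 therefore gives
$$
H(X|SU)+H(X|SV)\ge2n .
$$
By Eq. (2), we also have $H(XX'|U)+H(XX'|V)=2D+4n$. Subtracting,
$$
H(S|U)+H(S|V)\le2D+2n. \tag{4}
$$

Now pair $A$ with $A'$ and $B$ with $B'$, and call the outcomes $Y$ and $Y'$. Then $S=Y+Y'$, and $Y$ is independent of $Y'UV$. Each entropy on the left of Eq. (4) is thus at least $H(Y)=n+M_{\rm Bell}(\psi)$. This proves the first claim.

For pure $\phi$, the systems $U,V$ are trivial and Eq. (4) is the upper bound in the second claim. By (F1), the Fourier coefficients of $X+X'$ are $\alpha_\psi(u)^2\alpha_\phi(u)^2$. Its distribution is therefore the convolution $p_\psi*p_\phi$, whose entropy is at least that of $p_\psi$. ∎

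## Appendix C: The squashed stabilizer entropy

### 1. General states

**Theorem 4 (Formal version of Theorem 1).** *The following statements hold.*

1. *$M_{\rm sq}$ is convex, and $0\le M_{\rm sq}(\rho)\le n-H(\rho)$.*
2. *$M_{\rm sq}(\rho_{12})\ge M_{\rm sq}(\rho_1)+M_{\rm sq}(\rho_2)$, with equality for product states.*
3. *$M_{\rm sq}$ vanishes on* STAB, *and $M_{\rm sq}(\rho)\ge\frac25\,4^{-n}\min_{\tau\in{\rm STAB}}\|\rho-\tau\|_1^2$.*
4. *$M_{\rm sq}$ is a strong monotone.*
5. *If $\frac12\|\rho-\rho'\|_1\le\epsilon\le\frac12$ and $\delta=\sqrt{2\epsilon}$, then $|M_{\rm sq}(\rho)-M_{\rm sq}(\rho')|\le12n\delta+3g(\delta)$.*
6. *$M_{\rm sq}(|T\rangle)=1$.*

*Proof.* 1. Convexity follows by merging ensembles, and positivity follows from Lemma 3. For the upper bound, take $E,F$ trivial and $\sigma$ maximally mixed. Then $X$ is uniform and $D=n-H(\rho)$.

2. Apply Lemma 4 to each pair in an ensemble for $\rho_{12}$. The two terms on the right form admissible ensembles for $\rho_1$ and $\rho_2$, which proves the inequality. For product states, the reverse inequality follows by taking product ensembles, on which $D$ is additive.

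3. By (F2), $M_{\rm sq}$ is Clifford invariant. By (F4), $D(|0^n\rangle,|0^n\rangle)=0$. Convexity then shows that $M_{\rm sq}$ vanishes on STAB.

For the lower bound, consider a pair $(\rho^k_{AE},\sigma^k_{BF})$ with value $D_k$. By Lemma 6, the strings with $\alpha_{\rho^k_A}(u)^2>\frac52D_k$ commute pairwise. Extend them to a maximal commuting subspace $L$. Let $\tau_k\in{\rm STAB}$ be $\rho_A^k$ dephased in the joint eigenbasis of $L$. Then
$$
\|\rho^k_A-\tau_k\|_1^2\le2^n\|\rho_A^k-\tau_k\|_2^2=\sum_{u\notin L}\alpha_{\rho_A^k}(u)^2\le\tfrac52\,4^nD_k .
$$
Averaging over $k$ and using convexity of $\|\cdot\|_1^2$ proves the claim.

4. It suffices to check each elementary step. Clifford unitaries preserve $M_{\rm sq}$. By items 1–3, so does adding a qubit in a basis state, and discarding qubits cannot increase it.

For a measurement, apply Lemma 5 to each pair $k$ of an ensemble for $\rho$. For fixed $i$, the resulting pairs, indexed by $(k,j)$, form an admissible ensemble for the state of the unmeasured qubits. Hence $\sum_ip_iM_{\rm sq}(\rho_i)\le M_{\rm sq}(\rho)$. Random choices are averaged over, and forgetting part of the record is covered by convexity.

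5. By Uhlmann's theorem, $\rho$ and $\rho'$ have purifications within trace distance $\delta$. Any ensemble for $\rho$ defines a state
$$
\omega=\sum_kp_k|k\rangle\langle k|_K\otimes\rho^k_{AE}\otimes\sigma^k_{BF}.
$$
This state arises by applying an instrument with outcome $k$ to the purifying system and then preparing $\sigma^k$. The same operation on the purification of $\rho'$ gives an ensemble for $\rho'$ whose state is within $\delta$ of $\omega$. The value of an ensemble is $2H(X|EFK)-H(AB|EFK)-2n$. Apply Lemma 2 to both entropies, and then exchange the roles of $\rho$ and $\rho'$.

6. Item 1 gives the upper bound. With $A$ in the state $|T\rangle$, the Bell measurement acts on $B$ as a POVM whose four elements have Bloch directions $(\pm1,\pm1,0)/\sqrt2$. It thus chooses one of two mutually unbiased bases uniformly and measures in it. Call the outcomes in these bases $Y$ and $Y'$. By Eq. (2) and Lemma 1,
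$$
D=\tfrac12\big[H(Y|F)+H(Y'|Q)+H(Y'|F)+H(Y|Q)\big]\ge1 .\qquad∎
$$

The passage from superadditivity to rates is standard; see, for example, Ref. [30].

**Corollary 3 (Formal version of Corollary 1).** *Let $\sigma\notin{\rm STAB}$, and let $\gamma_N$ be arbitrary multi-qubit states. Suppose that stabilizer protocols map $\rho^{\otimes N}\otimes\gamma_N$ to states on $m_N$ output registers and the catalyst register. Suppose that the catalyst marginal is $\gamma_N$, and that every output marginal is within trace distance $\epsilon_N\to0$ of $\sigma$. Then*
$$
\limsup_{N\to\infty}\frac{m_N}N\le\frac{M_{\rm sq}(\rho)}{M_{\rm sq}(\sigma)}.
$$

*Proof.* Items 2, 4 and 5 give
$$
NM_{\rm sq}(\rho)+M_{\rm sq}(\gamma_N)\ge m_N\big(M_{\rm sq}(\sigma)-o(1)\big)+M_{\rm sq}(\gamma_N).
$$
The catalyst terms cancel, and $M_{\rm sq}(\sigma)>0$ by item 3. ∎

### 2. Pure states

**Theorem 5 (Formal version of Theorem 2).** *Every pure state $\psi$ satisfies*
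$$
\tfrac12M_1\le M_{\rm Bell}\le M_{\rm sq}\le2\min\{M_1,M_{\rm Bell},H_*\}.
$$
*If a stabilizer protocol maps $\psi$ to pure states $\{p_i,\psi_i\}$, then $\sum_ip_iM_1(\psi_i)\le2M_1(\psi)$.*

*Proof.* Let $W(\psi)=\min_\phi D(\psi,\phi)$, where $\phi$ ranges over pure states. Choose $\phi=\psi^*$, $\phi=\psi$, or a stabilizer state as in (F2) and (F4). Together with the second part of Lemma 7, these choices give
$$
M_1\le W\le2\min\{M_1,M_{\rm Bell},H_*\}. \tag{5}
$$
Every ensemble for $\psi$ has $\rho_A^k=\psi$. The first part of Lemma 7 therefore gives $M_{\rm Bell}\le M_{\rm sq}\le W$. This proves the chain of inequalities.

For the last claim, measure each qubit before it is discarded, and record the outcome without using it. All intermediate states are then pure. Since each $\psi_i$ is pure, every refined branch belonging to $i$ ends in $\psi_i$.

The function $W$ is Clifford invariant. It does not increase when a qubit in a basis state is added, since we can add the same qubit to $\phi$. By Lemma 5, it does not increase on average when a qubit is measured and removed. Hence
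$$
\sum_ip_iM_1(\psi_i)\le\sum_ip_iW(\psi_i)\le W(\psi)\le2M_1(\psi).\qquad∎
$$

## Appendix D: States with small stabilizer entropy

### 1. Finding a good basis

For random variables on $\mathbb F_2^m$, the entropic Ruzsa distance is
$$
d[X;Y]=H(X'+Y')-\tfrac12H(X)-\tfrac12H(Y),
$$
where $X',Y'$ are independent copies of $X,Y$. We use the theorem of Gowers, Green, Manners and Tao [21], with the constant obtained by Liao.

**Theorem 6 (Entropic Freiman–Ruzsa theorem, Theorem 4 in Ref. [31]).** *For all $X,Y$, there is a subspace $L$ whose uniform distribution $U_L$ satisfies $d[X;U_L]+d[Y;U_L]\le10\,d[X;Y]$.*

As in stabilizer testing [20], we must then pass from an arbitrary subspace to a commuting one.

**Theorem 7 (Formal version of Theorem 3).** *For all pure $\psi,\phi$, we have $H_*(\psi)\le\frac{11}2D(\psi,\phi)$. In particular,*
$$
\tfrac12M_1\le H_*\le11\min\{M_1,M_{\rm sq}\}.
$$

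*Proof.* Let $X$ be the Bell outcome on $\psi\otimes\phi$, and put $\delta=H(X)-n=D(\psi,\phi)/2$. Lemma 7 gives $d[X;X]\le\delta$. By Theorem 6, some subspace $L$ satisfies $d[X;U_L]\le5\delta$.

By (F2), we may bring $L$ to its symplectic normal form. The qubits then split into three groups of sizes $r,k,l$. The subspace $L$ consists of the strings that are of $\mathsf Z$-type on the first group, arbitrary on the second and trivial on the third. Thus $\dim L=r+2k=n+k-l$. Put $\eta=H(X\bmod L)$. Then
$$
2\,d[X;U_L]=2\eta+\dim L-H(X)=2\eta+k-l-\delta ,
$$
so that
$$
2\eta+k-l\le11\delta. \tag{6}
$$

The symplectic complement $L^\perp$ has $2^{r+2l}$ elements, all supported on the $r+l$ qubits of the first and third groups. Reduced states have purity at most one, so $\sum_{u\in L^\perp}\alpha_\psi(u)^2\le2^{r+l}$, and likewise for $\phi$. By Fourier inversion, (F1) and the Cauchy–Schwarz inequality, every coset satisfies
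$$
\Pr[X\in x+L]\le\frac1{|L^\perp|}\sum_{u\in L^\perp}|\alpha_\psi(u)\alpha_\phi(u)|\le2^{-l}.
$$
Hence $\eta\ge l$, and Eq. (6) gives $\eta+k\le11\delta$.

The component $v$ of $X$ is determined by $X\bmod L$ and the $k$ bits of $v$ on the second group. So $H(v)\le\eta+k$. By (F3), $v$ is distributed as $s+t$, where $s,t$ are independent computational basis outcomes of $\psi,\phi$. We conclude that
$$
H_*(\psi)\le H(s)\le H(v)\le11\delta .
$$
The remaining bounds follow from the choices $\phi=\psi^*$ and $\phi=\psi$, together with Theorem 5 and Eq. (5). ∎

### 2. Pauli sampling without an entanglement bound

Only Corollary 4 depends on the following result. It was proved conditionally in Ref. [12] and made unconditional in Ref. [14].

**Theorem 8 (Self-correction [12, 14]).** *There are a constant $c$ and an algorithm with the following guarantee. Let $0<\tau\le1/2$, and let a pure $n$-qubit state have fidelity at least $\tau$ with some stabilizer state. Given copies of it, the algorithm runs in time $\operatorname{poly}(n,1/\tau)$ and, with probability at least $2/3$, outputs a stabilizer state with fidelity at least $\tau^c$.*

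**Corollary 4 (Formal version of Corollary 2).** *Let $m\ge1$ and $0<\Delta<1$. For pure states with $M_1\le m$, the following tasks take time $\operatorname{poly}(n,2^{m/\Delta^2})$: learning to trace distance $\Delta$, Pauli sampling to total variation distance $\Delta$, and distributed inner product estimation to error $\Delta$.*

*Proof.* We use a variant of the boosting arguments of Refs. [12, 13]. Let $\epsilon$ be a small constant multiple of $\Delta^2$, and put $K=2^{11m/\epsilon}$. In the basis given by Theorem 7, Markov's inequality shows that outcomes of probability below $1/K$ carry weight at most $\epsilon$. Thus
$$
|\psi\rangle=\sum_ic_i|s_i\rangle+|\xi\rangle,\qquad\sum_i|c_i|\le\sqrt K,\qquad\|\xi\|^2\le\epsilon ,
$$
where the $s_i$ are stabilizer states.

Suppose that stabilizer states $\phi_1,\dots,\phi_t$ have been found, starting from $t=0$. Put
$$
N_t=I+\sum_{j\le t}|\phi_j\rangle\langle\phi_j|,\qquad|r_t\rangle=N_t^{-1}|\psi\rangle,\qquad\lambda_t=\langle\psi|r_t\rangle .
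$$
Then $\lambda_t^2\le\|r_t\|^2\le\lambda_t\le1$. If $\lambda_t\ge4\epsilon$, then
$$
\lambda_t\le\sqrt K\max_i|\langle s_i|r_t\rangle|+\sqrt{\epsilon\lambda_t}\le\sqrt K\max_i|\langle s_i|r_t\rangle|+\lambda_t/2 .
$$
So $r_t/\|r_t\|$ has fidelity at least $\epsilon/K$ with a stabilizer state.

The operator $N_t$ has an efficient block encoding and condition number at most $t+1$. Copies of $r_t/\|r_t\|$ can therefore be prepared from copies of $\psi$, with negligible error, in time $\operatorname{poly}(n,t,1/\epsilon)$ [32]. Repeating Theorem 8 and testing the candidates, we find with high probability a state $\phi_{t+1}$ with $|\langle\phi_{t+1}|r_t\rangle|^2\ge8\epsilon^2(\epsilon/K)^c$. The Sherman–Morrison formula gives
$$
\lambda_{t+1}\le\lambda_t-\tfrac12|\langle\phi_{t+1}|r_t\rangle|^2 .
$$
Hence $\lambda_t<4\epsilon$ after $\operatorname{poly}(K/\epsilon)$ rounds.

Let $a_j=\langle\phi_j|\psi\rangle$, and let $\mathcal G$ be the Gram matrix of the $\phi_j$. Then
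$$
|\psi\rangle-|r_t\rangle=\sum_j\big[(I+\mathcal G)^{-1}a\big]_j|\phi_j\rangle,\qquad\lambda_t=1-a^\dagger(I+\mathcal G)^{-1}a .
$$
Clifford classical shadows [33] efficiently estimate all products $a_j\bar a_{j'}$ to inverse-polynomial accuracy. We can thus stop in a round with $\lambda_t\le5\epsilon$, continuing only while $\lambda_t\ge4\epsilon$. The same estimates determine $a$ up to a global phase. This yields an explicit combination $\hat\psi$ of polynomially many stabilizer states, with polynomially bounded coefficients, within trace distance $O(\sqrt\epsilon)$ of $\psi$.

For Pauli sampling, prepare $\hat\psi\otimes\hat\psi^*$ by a linear combination of unitaries and perform a Bell measurement. For inner product estimation, both parties learn their states, exchange the descriptions and compute the overlap classically. Both errors are $O(\sqrt\epsilon)$, once the total failure probability is made smaller than $\epsilon$. ∎

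## References

[1] L. Leone, S. F. E. Oliviero and A. Hamma, Phys. Rev. Lett. **128**, 050402 (2022).

[2] L. Leone, S. F. E. Oliviero and A. Hamma, Phys. Rev. A **107**, 022429 (2023).

[3] G. Lami and M. Collura, Phys. Rev. Lett. **131**, 180401 (2023).

[4] T. Haug and L. Piroli, Quantum **7**, 1092 (2023).

[5] M. Hinsche, M. Ioannou, S. Jerbi, L. Leone, J. Eisert and J. Carrasco, *Efficient distributed inner product estimation via Pauli sampling*, arXiv:2405.06544.

[6] L. Leone and L. Bittel, Phys. Rev. A **110**, L040403 (2024).

[7] M. Christandl and A. Winter, J. Math. Phys. **45**, 829 (2004).

[8] F. G. S. L. Brandão, M. Christandl and J. Yard, Commun. Math. Phys. **306**, 805 (2011).

[9] P. S. Tarabunga, M. Frau, T. Haug, E. Tirrito and L. Piroli, *A nonstabilizerness monotone from stabilizerness asymmetry*, arXiv:2411.05766.

[10] P. Niroula *et al.*, Nat. Phys. **20**, 1786 (2024).

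[11] J. Denzler, S. Varona, T. Guaita and J. Carrasco, *Highly-entangled, highly-doped states that are efficiently cross-device verifiable*, arXiv:2501.11688.

[12] S. Arunachalam and A. Dutt, *Learning stabilizer structure of quantum states*, arXiv:2510.05890.

[13] S. Arunachalam and A. Dutt, *Tomography of quantum states with bounded extent*, arXiv:2606.07425.

[14] S. Arunachalam, A. Dutt, S. Grewal and A. Gupte, *Marton's conjecture in polynomial time*, arXiv:2609.20771.

[15] M. Beverland, E. Campbell, M. Howard and V. Kliuchnikov, Quantum Sci. Technol. **5**, 035009 (2020).

[16] V. Veitch, S. A. H. Mousavian, D. Gottesman and J. Emerson, New J. Phys. **16**, 013009 (2014).

[17] A. Heimendahl, F. Montealegre-Mora, F. Vallentin and D. Gross, Quantum **5**, 400 (2021).

[18] R. Rubboli, R. Takagi and M. Tomamichel, Quantum **8**, 1492 (2024).

[19] M. Piani, Phys. Rev. Lett. **103**, 160504 (2009).

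[20] S. Arunachalam, S. Bravyi and A. Dutt, arXiv:2410.22220; Z. Bao, P. van Dordrecht and J. Helsen, arXiv:2410.21811; S. Mehraban and M. Tahmasbi, arXiv:2410.24202.

[21] W. T. Gowers, B. Green, F. Manners and T. Tao, *On a conjecture of Marton*, arXiv:2311.05762.

[22] K. Bu, W. Gu and A. Jaffe, *Quantum Ruzsa divergence to quantify magic*, arXiv:2401.14385.

[23] F. Nicola, *The wave function of stabilizer states and the Wehrl conjecture*, arXiv:2406.06173.

[24] G. De Palma, Lett. Math. Phys. **108**, 2139 (2018).

[25] D. Gross, S. Nezami and M. Walter, Commun. Math. Phys. **385**, 1325 (2021).

[26] M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, Nat. Phys. **6**, 659 (2010).

[27] A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[28] C. Hirche and D. Reeb, IEEE Trans. Inf. Theory **64**, 4739 (2018).

[29] K. M. R. Audenaert, J. Math. Phys. **55**, 112202 (2014).

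[30] G. Ferrari, L. Lami, T. Theurer and M. B. Plenio, Commun. Math. Phys. **398**, 291 (2023).

[31] J.-J. Liao, *Improved exponent for Marton's conjecture in $\mathbb F_2^n$*, arXiv:2404.09639.

[32] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Proc. 51st STOC, 193 (2019).

[33] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).
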